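# Approximation Thresholds for Facility Location with Several Soft Capacities and for Hitting Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the metric soft-capacitated facility location problem in which every city consumes arbitrary amounts of $r$ resources, with $r$ fixed and all numbers written in binary. Assume that NP has no randomized quasi-polynomial time algorithms. We prove that the best polynomial-time approximation factor is $\Theta(1)$ for one resource, $\Theta(\log\log n)$ for two or three resources, and between $(\log n)^{\Omega(1)}$ and $O(\log n)$ for four or more.

The lower bounds come from two reductions that embed hypergraph vertex cover in the plane. Under the same assumption, they show that the discrete hitting set problem for axis-parallel rectangles is hard to approximate within $\Omega(\log\log n)$, which matches the algorithm of Aronov, Ezra and Sharir. They also show that covering points by given axis-parallel rectangles is hard to approximate within $(\log n)^{\Omega(1)}$. Neither geometric problem has a constant factor approximation unless NP $\subseteq$ BPP.

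**Keywords:** approximation algorithms, facility location problem, hardness of approximation, geometric set cover

## 1 Introduction

In the metric soft-capacitated facility location problem (SCFLP), each city must be connected to a facility. A facility may be opened any number of times, and each copy has a price and a capacity. We minimize the price of the copies plus the connection costs. With unbounded capacities this is the uncapacitated problem (UFLP).

Mahdian, Ye and Zhang [18] gave a 1.52-approximation for UFLP and a 2-approximation for SCFLP. The first factor has since been lowered to the threshold $1.463\ldots$ of Guha and Khuller [11]; see [12, 19]. The second comes from a reduction to the *linear-cost* problem, in which a facility charges a setup cost and a marginal cost per city. Since all cities consume the same amount of a single resource, the marginal costs can be absorbed into the metric.

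A server, however, has limits on both processing and memory, and a warehouse has limits on both weight and volume. Different clients use these resources in different proportions. The reduction to linear costs still works with $r$ resources, but the marginal costs no longer fit into the metric. We call this problem $r$-SCFLP and show that its approximability changes twice as $r$ grows. Table 1 summarizes the results. Throughout, $n$ is the number of facilities and cities, or of points and rectangles. We use the following assumption.

**(Q)** NP $\not\subseteq$ BPTIME$(2^{\operatorname{polylog} n})$.

| problem | approx. factor | lower bound under (Q) |
|---|---|---|
| one resource, unit loads | 2 [18] | 1.463 [11] |
| one resource | 6 (method of [15, 23]) | 1.463 [11] |
| two or three resources | $O(\log\log n)$, this paper | $\Omega(\log\log n)$, this paper |
| fixed $r\ge4$ | $O(\log n)$ (from [13]) | $(\log n)^{\Omega(1)}$, this paper |
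| rectangle hitting | $O(\log\log n)$ [2] | $\Omega(\log\log n)$, this paper |
| rectangle covering | $O(\log n)$ [8] | $(\log n)^{\Omega(1)}$, this paper |

*Table 1: Upper and lower bounds*

**Theorem 1.** *There are deterministic polynomial-time algorithms for $r$-SCFLP with approximation factor $6$ for $r=1$, $O(\log\log n)$ for $r\le3$, and $O(\log n)$ for every fixed $r$.*

**Theorem 2.** *There is a constant $\delta>0$ such that the following hold for polynomial-time algorithms, when loads and capacities are given in binary.*

*(a) For $r\ge2$, $r$-SCFLP has no constant factor approximation unless NP $\subseteq$ BPP. Under (Q) it has no $\delta\log\log n$-approximation. Both statements hold for tree metrics and unit opening costs.*

*(b) For $r\ge4$, under (Q), $r$-SCFLP has no $(\log n)^\delta$-approximation, even with zero connection costs and unit opening costs.*

The loads and capacities in the hard instances have polynomially many bits but exponential range.

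Theorem 2 is proved through two geometric problems. In both, we are given finite sets of points and axis-parallel rectangles in the plane. *Rectangle hitting* asks for the fewest given points that meet all the rectangles. *Rectangle covering* asks for the fewest given rectangles that contain all the points.

Aronov, Ezra and Sharir [2] gave an $O(\log\log n)$-approximation for rectangle hitting. Pach and Tardos [20] proved lower bounds on $\epsilon$-nets which show that the standard LP relaxations of both problems have unbounded integrality gaps. These bounds do not exclude other algorithms, and to our knowledge the strongest computational lower bound for either problem was APX-hardness (see [5]).

**Theorem 3.** *Neither rectangle hitting nor rectangle covering has a polynomial-time constant factor approximation unless NP $\subseteq$ BPP. Under (Q), for some constant $\delta>0$, rectangle hitting has no polynomial-time $\delta\log\log n$-approximation, and rectangle covering has no polynomial-time $(\log n)^\delta$-approximation.*

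Our proofs use several earlier ideas. The algorithm samples from an LP solution and then repairs the sample, as in weighted geometric set cover [6, 24]. Sampling at rate $\log\log n$ before running a logarithmic approximation appears in [1, 4]. Rectangles defined by digit prefixes, and the exposure of random digits one at a time, come from [7, 20]. Sparsifying an instance through random copies of its vertices appears in [25]. Lemma 9 is a dense model theorem in the sense of [10, 22]. The main new step is to mask the vertices of an arbitrary hypergraph in the digits of the two coordinates, in such a way that its cover number can still be recovered within a constant factor.

Section 2 gives the definitions, and Section 3 proves Theorem 1. Sections 4 and 5 contain the two geometric reductions. Section 6 deduces Theorems 2 and 3, and Section 7 lists open questions.

## 2 Preliminaries

**Definition 1.** An instance of *$r$-SCFLP* has a set $\mathcal F$ of facilities, a set $\mathcal C$ of cities, and a metric $c$ on $\mathcal F\cup\mathcal C$ (zero distances are allowed). Facility $i$ has an opening cost $f_i\ge0$ and capacities $u_{i1},\dots,u_{ir}>0$. City $j$ has loads $w_{j1},\dots,w_{jr}>0$. A solution is a map $\phi:\mathcal C\to\mathcal F$. With $W_{i\ell}=\sum_{j:\phi(j)=i}w_{j\ell}$, its cost is
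$$\sum_{i\in\mathcal F} f_i\max_{\ell}\lceil W_{i\ell}/u_{i\ell}\rceil+\sum_{j\in\mathcal C}c_{\phi(j)j}.$$

Repeating a resource changes no costs, so $r$-SCFLP is a special case of $(r+1)$-SCFLP.

**Definition 2.** In the *linear-cost problem with $r$ resources*, facility $i$ has a setup cost $f_i$ and unit prices $a_{i1},\dots,a_{ir}\ge0$. The setup cost is paid once if $i$ is used. Assigning $j$ to $i$ costs $c_{ij}+m_{ij}$, where $m_{ij}=\sum_\ell a_{i\ell}w_{j\ell}$.

The reduction of [18] extends directly.

**Lemma 4.** *An approximation factor $\rho$ for the linear-cost problem with $r$ resources gives a factor $(r+1)\rho$ for $r$-SCFLP.*

**Proof.** Put $a_{i\ell}=f_i/u_{i\ell}$. For every facility that is used,
$$\max_\ell\lceil W_{i\ell}/u_{i\ell}\rceil\le1+\sum_\ell W_{i\ell}/u_{i\ell}\le(r+1)\max_\ell\lceil W_{i\ell}/u_{i\ell}\rceil.\qquad\blacksquare$$

**Definition 3.** A *$(d,B)$-hypergraph* is a nonempty hypergraph $H=(V,E)$ in which every edge has between $1$ and $d$ vertices, and every vertex lies in between $1$ and $B$ edges. We write $\tau(H)$ for the least size of a vertex set that meets every edge.

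We use two known results. The first is the standard regular form of label cover. It follows from the PCP theorem [3] and parallel repetition [21]; see [9] and [26, Chapter 16].

**Theorem A.** *There is a constant $\kappa>0$ with the following property. Given a 3SAT formula of size $s$ and an integer $u\ge1$, one can construct in time $s^{O(u)}$ a regular bipartite graph of degree $2^{O(u)}$ with sides $X,Y$, an alphabet $\Sigma$ of size $2^{O(u)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the nodes satisfies $e=(z,z')\in X\times Y$ if $\pi_e$ maps the label of $z$ to the label of $z'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $2^{-\kappa u}$ fraction.*

The second is the negative association of random permutations.

**Theorem B [16].** *Let a random vector be obtained by splitting the entries of a fixed real vector into blocks and permuting each block uniformly and independently. If $g_1,\dots,g_m$ are nonnegative nondecreasing functions of pairwise disjoint sets of its coordinates, then $\mathbb E\prod_i g_i\le\prod_i\mathbb E g_i$.*

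## 3 The facility location algorithm

### 3.1 The description of the algorithm

We first treat the linear-cost problem with three resources. Let $(x,y)$ be an optimal solution of
$$\text{minimize }\sum_i f_iy_i+\sum_{i,j}(c_{ij}+m_{ij})x_{ij}\quad\text{subject to }\sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i.$$
Denote its value by $\mathrm{LP}$. Put $C_j=\sum_i c_{ij}x_{ij}$, $M_j=\sum_i m_{ij}x_{ij}$, and
$$N_j=\{i:\ c_{ij}\le4C_j,\ m_{ij}\le4M_j\}.$$
The *mass* of a set $S$ of facilities is $y(S)=\sum_{i\in S}y_i$. By Markov's inequality, $y(N_j)\ge1/2$.

Call facility $i$ *acceptable* for city $j$ if
$$c_{ij}\le20C_j+\mathrm{LP}/n\qquad\text{and}\qquad m_{ij}\le8M_j.$$
Every member of $N_j$ is acceptable for $j$.

Hitting all the sets $N_j$ by sampling may cost a factor $\log n$, because one facility can be needed by many different cities. We replace these needs by $O(\log n)$ tests for each facility.

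The *scales* are the numbers $2^t\,\mathrm{LP}/n$ for integers $0\le t\le\lceil\log_2 8n\rceil$. Let $T=1+\lceil\log_2 8n\rceil$. For a facility $i$, a scale $\rho$ and a resource $\ell$, sort the set
$$\{h\in\mathcal F:\ c_{hi}\le\rho,\ \ a_{h\ell'}\le a_{i\ell'}\text{ for both }\ell'\ne\ell\}$$
by nondecreasing $a_{h\ell}$. If its mass is at least $1/24$, let $G(i,\rho,\ell)$ be its shortest prefix of mass at least $1/24$. We call this prefix a *guard* of $i$. Each facility has at most $3T$ guards.

Let $H_n$ be the $n$th harmonic number, and put $\gamma=\lceil24\ln(12TH_n)\rceil=O(\log\log n)$.

**The algorithm**

1. Open each facility $i$ independently with probability $\min(1,\gamma y_i)$. Let $S$ be the set opened.
2. Let $J$ be the set of cities with no acceptable facility in $S$. Use the greedy algorithm for weighted set cover to open a set of facilities that meets $N_j$ for every $j\in J$.
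3. Assign every city to an acceptable open facility.

### 3.2 Analyzing the algorithm

The next lemma is where we need the number of resources to be at most three.

**Lemma 5.** *For every city $j$, there is a set $N_j'\subseteq N_j$ of mass at least $1/4$ such that every $i\in N_j'$ has a guard consisting only of facilities acceptable for $j$.*

**Proof.** Say that $i$ *beats* $h$ if $a_{h\ell}\le a_{i\ell}$ for at least two of the three resources. Every facility beats itself, and of any two facilities at least one beats the other.

Let $Z$ consist of those $i\in N_j$ for which the members of $N_j$ beaten by $i$ have mass less than $1/8$. Then
$$\frac{y(Z)^2}{2}\le\sum_{\substack{i,h\in Z\\ i\text{ beats }h}}y_iy_h\le\frac{y(Z)}8.$$
Hence $y(Z)\le1/4$, and $N_j'=N_j\setminus Z$ has mass at least $1/4$.

Fix $i\in N_j'$. There are a resource $\ell$ and a set $D\subseteq N_j$ of mass at least $1/24$ such that $a_{h\ell'}\le a_{i\ell'}$ for all $h\in D$ and both $\ell'\ne\ell$. Let $\rho$ be the least scale with $\rho\ge8C_j$. It exists because $C_j\le\mathrm{LP}$, and it satisfies $\rho\le16C_j+\mathrm{LP}/n$.

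All of $D$ lies within distance $\rho$ of $i$. Thus $G(i,\rho,\ell)$ is defined, and it ends no later than the last member of $D$ in the sorted order. Call that member $h$. Every $g\in G(i,\rho,\ell)$ satisfies
$$c_{gj}\le\rho+4C_j\le20C_j+\mathrm{LP}/n$$
and
$$m_{gj}\le a_{h\ell}w_{j\ell}+\sum_{\ell'\ne\ell}a_{i\ell'}w_{j\ell'}\le m_{hj}+m_{ij}\le8M_j.\qquad\blacksquare$$

**Lemma 6.** *The algorithm has expected cost at most $(\gamma+22)\mathrm{LP}$, and it can be derandomized in polynomial time.*

**Proof.** Let $X_i$ be the number of guards of $i$ that are disjoint from $S$. Each guard is missed with probability at most $e^{-\gamma/24}$, so
$$\mathbb E X_i\le3Te^{-\gamma/24}\le\frac1{4H_n}.$$
If $j\in J$, Lemma 5 gives $X_i\ge1$ for every $i\in N_j'$. Therefore $(4y_iX_i)_i$ is a fractional solution of the set cover instance in Step 2.

The greedy algorithm pays at most $H_n$ times the cost of any fractional solution [8]. So the total setup cost is at most
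$$\Phi=\sum_{i\in S}f_i+4H_n\sum_i f_iy_iX_i,$$
and $\mathbb E\Phi\le(\gamma+1)\mathrm{LP}$. Step 3 costs at most $\sum_j(20C_j+8M_j+\mathrm{LP}/n)\le21\,\mathrm{LP}$.

Given some of the choices in Step 1, the probability of missing a guard is an explicit product. Hence we can make the choices one at a time without increasing the conditional expectation of $\Phi$. ∎

### 3.3 Other numbers of resources and other cost functions

**Proof of Theorem 1.** Lemmas 4 and 6 give the bound for $r\le3$. For any $r$, the linear-cost problem is a non-metric uncapacitated problem, so Lemma 4 and [13] give the factor $O(\log n)$.

For $r=1$, we use the algorithm of Jain and Vazirani [15] with the ordering idea of Shmoys, Swamy and Levi [23]. Run the dual ascent of [15], which does not need the triangle inequality, on the costs $\bar c_{ij}=c_{ij}+a_{i1}w_{j1}$. It produces budgets $b_j$ whose sum is at most the optimum, and a set of tentative facilities with opening times $t_i$. Say that $j$ *contributes* to $i$ if $b_j>\bar c_{ij}$. The output has three properties.

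- Each tentative facility satisfies $f_i=\sum_j\max(b_j-\bar c_{ij},0)$.
- If $j$ contributes to a tentative facility $i$, then $b_j\le t_i$.
- Each city $j$ has a tentative *witness* $i$ with $\max(t_i,\bar c_{ij})\le b_j$.

Scan the tentative facilities by nondecreasing $a_{i1}$, and open each one that shares no contributor with a facility already open. The budgets of the contributors to open facilities pay exactly for the setup costs and for their own assignments.

Let $j$ be any other city, with witness $i$. If $i$ is open, assign $j$ to it. Otherwise $i$ shares a contributor $j'$ with an open facility $h$ that has $a_{h1}\le a_{i1}$. Since $b_{j'}\le t_i\le b_j$,
$$\bar c_{hj}\le\bar c_{ij}+c_{ij'}+c_{hj'}\le3b_j.$$
This is a 3-approximation for linear costs, and Lemma 4 gives the factor 6. ∎

The upper bounds also apply to general economies of scale.

**Corollary 7.** *Fix $r$. Suppose that facility $i$ charges $g_i(W)$ for the load vector $W$, where $g_i$ is nondecreasing, subadditive and computable in polynomial time, and $g_i(0)=0$. Then the factors of Theorem 1 hold up to a constant.*

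**Proof.** Let $U_\ell=\{2^tw_{j\ell}:j\in\mathcal C,\ 0\le t\le\lceil\log_2n\rceil\}$. Replace $i$ by one facility at the same location for each $u\in\prod_\ell U_\ell$, with capacities $u$ and opening cost $g_i(u)$. The new instance has $n^{O(r)}$ facilities.

Every nonzero total load $W$ satisfies $W\le u\le2W$ for some such $u$, and then $g_i(u)\le2g_i(W)$. So the optimum at most doubles. Conversely, by subadditivity and monotonicity, merging all copies that came from $i$ does not increase the cost. ∎

## 4 The rectangle hitting problem

**Theorem 8.** *Let $H=(V,E)$ be a $(d,B)$-hypergraph, and put $k=8dB^2$, $m=d(|E|+B|V|)$ and $P=m^{k-1}$. In time $m^{O(k)}$ one can sample a rectangle hitting instance with $B|V|P$ points and $k|E|P$ rectangles. Its optimum is always at most $BP\,\tau(H)$, and with probability at least $9/10$ it exceeds $BP\,\tau(H)/4$.*

Each point will be a copy of a vertex, and each rectangle will contain one copy of every vertex of some edge. The copies are regrouped at random $k$ times. A small set of points is too unlikely to survive all the regroupings.

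### 4.1 The construction

Consider the group $I=\mathbb Z_{|E|+B|V|}\times\mathbb Z_d$, viewed as an array with $m$ cells. Give each edge its own row, and write its vertices in distinct cells of that row. Fill cells in the remaining rows so that every vertex appears exactly $B$ times in the array. All other cells are blank. Let $\lambda(\iota)\in V\cup\{\bot\}$ be the content of cell $\iota$.

A *shuffle* is a uniformly random permutation of $I$ that preserves $\lambda$. It permutes the $B$ cells of each vertex uniformly, and independently for different vertices.

For every $\alpha=(\alpha_1,\dots,\alpha_k)\in I^k$ we define cells $\iota_0,\dots,\iota_k$ and digits $\beta_1,\dots,\beta_k\in I$. Put $\iota_0=\alpha_1$ and $\alpha_{k+1}=0$. For $t=1,\dots,k$, do the following.

1. Partition $I^k$ into *blocks of level $t$* according to the value of $(\beta_1,\dots,\beta_{t-1};\ \alpha_{t+1},\dots,\alpha_k)$.
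2. For each block, draw an independent shuffle $\sigma$. For every element of the block, set
$$\iota_t=\sigma(\iota_{t-1}),\qquad\beta_t=\iota_t+\alpha_{t+1}.$$

**Claim.** *There are $P$ blocks of level $t$. On each of them, both $\iota_{t-1}$ and $\iota_t$ are bijections onto $I$.*

**Proof.** We show at the same time that
$$\alpha\mapsto(\beta_1,\dots,\beta_t,\alpha_{t+1},\dots,\alpha_k)\tag{1}$$
is a bijection of $I^k$. This is trivial for $t=0$.

Suppose (1) is a bijection for $t-1$. Then there are $P$ blocks of level $t$, and each has exactly one element for every value of $\alpha_t$. On a block, $\iota_{t-1}$ equals $\alpha_1$ if $t=1$, and otherwise equals $\beta_{t-1}-\alpha_t$ with $\beta_{t-1}$ fixed. So $\iota_{t-1}$ is a bijection onto $I$. The same follows for $\iota_t$, and then for $\beta_t$, because $\alpha_{t+1}$ is fixed on the block. Thus (1) is a bijection for $t$. ∎

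The *label* of $\alpha$ is $\lambda(\alpha_1)$. It equals $\lambda(\iota_t)$ for every $t$, and it does not depend on the shuffles.

The points of the instance are the elements with a non-blank label. Order $I$ by row and then by column. The horizontal coordinate of $\alpha$ is the lexicographic rank of $(\alpha_k,\dots,\alpha_1)$. Its vertical coordinate is the lexicographic rank of $(\beta_1,\dots,\beta_k)$.

Fix a block of level $t$ and an edge $e$, and consider the elements of the block whose cell $\iota_t$ lies in the row of $e$. They are specified by two conditions:

- The digits $\alpha_k,\dots,\alpha_{t+1}$ are fixed. This is a horizontal interval.
- The digits $\beta_1,\dots,\beta_{t-1}$ and the row of $\beta_t$ are fixed. This is a vertical interval.

We include the product of these intervals as a rectangle, for every level, block and edge. By the claim, it contains exactly one point with label $v$ for each $v\in e$, and no other point.

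### 4.2 Analyzing the construction

**Proof of Theorem 8.** Write $\tau=\tau(H)$. Each vertex is the label of $BP$ points. The points whose labels lie in a minimum vertex cover hit every rectangle, which gives the upper bound.

For the lower bound, regard the points as elements of $I^k$, so that the set of points does not depend on the shuffles. Fix a set $A$ of at most $BP\tau/4$ points.

Condition on all shuffles of levels less than $t$. This determines the blocks of level $t$ and the point sets of all rectangles of earlier levels. At least $P/2$ blocks of level $t$ contain at most $B\tau/2$ points of $A$. Fix such a block, and let $x_v$ be the fraction of its $B$ points with label $v$ that belong to $A$. Then $\sum_vx_v\le\tau/2$.

Over the shuffle of this block, the rectangle of edge $e$ is missed by $A$ with probability
$$p_e=\prod_{v\in e}(1-x_v).$$
To bound these probabilities, choose each vertex $v$ of $H$ independently with probability $x_v$, and then add one vertex from every edge that is missed. The result is a vertex cover, so $\tau\le\sum_vx_v+\sum_ep_e$. Hence $\sum_ep_e\ge\tau/2$.

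For each cell, consider the indicator that the shuffle sends a point of $A$ to that cell. The event that the rectangle of $e$ is hit is a nondecreasing function of the indicators in the row of $e$. Different edges have disjoint rows. By Theorem B, the probability that $A$ hits all rectangles of the block is at most
$$\prod_e(1-p_e)\le e^{-\tau/2}.$$

Different blocks have independent shuffles. So the conditional probability that $A$ hits all rectangles of level $t$ is at most $e^{-\tau P/4}$. Multiplying over the levels, $A$ is a hitting set with probability at most $e^{-k\tau P/4}$.

Since $|V|\le d|E|$ and $|E|\le B\tau$, we have $k\tau/4\ge2B|V|$. There are at most $2^{B|V|P}$ choices of $A$. The probability that any of them is a hitting set is therefore at most
$$(2e^{-2})^{B|V|P}<1/10,$$
where we used $P\ge2$. ∎

## 5 The rectangle covering problem

Now rectangles will represent vertices, and points will represent edges. Each vertex is encoded by two digits, one in each coordinate. A rectangle fixes both digits of its own vertex but only one digit of each other vertex. We need an encoding for which this partial information is useless.

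### 5.1 A random encoding

In this subsection, $\mathbb E$ denotes the average over $[M]^2$. Let $\mathcal K$ be the convex hull of the functions $(\alpha,\beta)\mapsto a(\alpha)b(\beta)$ with $a,b:[M]\to[0,1]$.

**Lemma 9.** *Let $Q$ be a set of size $q\ge2$, and let $0<\epsilon<1$. Put $D=\lceil144/\epsilon^2\rceil$ and $M=\lceil20q^2D/\epsilon^2\rceil$. Choose $\Lambda:[M]^2\to Q$ uniformly at random, and let $\nu_v=q\cdot\mathbf 1[\Lambda=v]$. With probability at least $9/10$, the following hold for every $v\in Q$.*

*(i) $\mathbb E\nu_v\le2$.*

*(ii) For every function $\zeta$ with $0\le\zeta\le\nu_v$ and every $T\in\mathcal K$, there is a function $x:[M]^2\to[0,1]$ such that*
$$\mathbb Ex\le\mathbb E\zeta\qquad\text{and}\qquad\mathbb E[(1-x)T]\le\mathbb E[(\nu_v-\zeta)T]+\epsilon.$$

**Proof.** A *test* is a function $\min(T',z')$, where $T'$ is an average of $D$ indicators of product sets and $z'\in\{0,1/D,\dots,1\}$. There are at most $(D+1)4^{MD}$ tests, and the constant $1$ is one of them.

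For a fixed test $\psi$ and a fixed $v$, Hoeffding's inequality [14] gives
$$\Pr\big[\,|\mathbb E[(\nu_v-1)\psi]|>\epsilon/2\,\big]\le2e^{-\epsilon^2M^2/(2q^2)}\le2e^{-10MD}.$$
By a union bound, with probability at least $9/10$ none of these events occurs. Assume so. Taking $\psi=1$ gives (i).

Let $T\in\mathcal K$ and $z\in[0,1]$. The function $T$ is the mean of the indicator of a random product set. The average of $D$ independent such indicators differs from $T$ by at most $D^{-1/2}$ in expectation at each point. By (i), some outcome $T'$ satisfies $\mathbb E[(\nu_v+1)|T-T'|]\le3D^{-1/2}$. Rounding $z$ to a multiple of $1/D$, we obtain
$$\big|\mathbb E[(\nu_v-1)\min(T,z)]\big|\le\frac\epsilon2+\frac3{\sqrt D}+\frac3D\le\epsilon.\tag{2}$$

Now let $\theta=\mathbb E\zeta$. If $\theta\ge1$, take $x=1$. Otherwise choose $z\in[0,1]$ and $x$ so that $\mathbb Ex=\theta$, with $x=1$ where $T>z$ and $x=0$ where $T<z$. Then $(1-x)T=\min(T,z)-zx$ at every point. By (2),
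$$\begin{aligned}\mathbb E[(1-x)T]&\le\mathbb E[\nu_v\min(T,z)]-z\theta+\epsilon\\&\le\mathbb E[(\nu_v-\zeta)\min(T,z)]+\epsilon\\&\le\mathbb E[(\nu_v-\zeta)T]+\epsilon.\qquad\blacksquare\end{aligned}$$

### 5.2 The reduction

**Theorem 10.** *Let $H=(V,E)$ be a $(d,B)$-hypergraph, and put $q=|V|+1$. In time $|E|\,q^{O(d^2)}$ one can compute a number $P'>0$ and sample a rectangle covering instance with $q^{O(d^2)}$ points and rectangles. With probability at least $9/10$, its optimum lies between $P'\tau(H)/8$ and $P'\tau(H)$.*

**Proof.** Let $Q=V\cup\{\bot\}$, $k=2d$ and $\epsilon=1/(4kq^{2k+1})$. Take $M=q^{O(d)}$ and $\Lambda$ from Lemma 9, and assume that (i) and (ii) hold. Put $P'=2kM^{k+1}/q$.

*The instance.* Call a word $(v_1,\dots,v_k)\in Q^k$ *full* if its letters include all vertices of some edge. A pair $(\alpha,\beta)\in[M]^k\times[M]^k$ has the word $(\Lambda(\alpha_t,\beta_t))_{t=1}^k$. The points are the pairs whose words are full. As in Section 4, the coordinates are the lexicographic ranks of $(\alpha_k,\dots,\alpha_1)$ and $(\beta_1,\dots,\beta_k)$.

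The *view of level $t$* of a pair is $(\alpha_t,\dots,\alpha_k;\ \beta_1,\dots,\beta_t)$, and the *label* of this view is $\Lambda(\alpha_t,\beta_t)$. Each level has $M^{k+1}$ views, and the pairs with a given view form a rectangle. We include the rectangles of all views with a non-blank label.

*The upper bound.* The rectangles whose labels lie in a minimum vertex cover contain all the points. By (i), there are at most $P'\tau(H)$ of them.

*The lower bound.* Let $A$ be a set of rectangles that covers all the points. For $t\le k$ and $v\in Q$, define two functions of the view of level $t$:
$$\zeta_t^v=\nu_v(\alpha_t,\beta_t)\cdot\mathbf 1[\text{the view is in }A],\qquad h_t^v=\nu_v(\alpha_t,\beta_t)-\zeta_t^v.$$
With averages taken over a uniform pair $(\alpha,\beta)$, we have
$$\sum_{t,v}\mathbb E\zeta_t^v=\frac{q|A|}{M^{k+1}}.$$
Consider the quantity
$$U=\sum_{(v_1,\dots,v_k)\text{ full}}\mathbb E\prod_{t=1}^k h_t^{v_t}.$$
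A nonzero product would give an uncovered point, so $U=0$.

For $t=1,\dots,k$ in turn, we replace each $h_t^v$ by a function $1-x_t^v$ of the same view, with $0\le x_t^v\le1$. At all times the current functions $h$ take values in $[0,q]$.

At step $t$, fix $v$ and the digits $\xi=(\alpha_{t+1},\dots,\alpha_k;\ \beta_1,\dots,\beta_{t-1})$. Define
$$T_{v,\xi}(\alpha_t,\beta_t)=q^{-2k}\sum_{\substack{(v_1,\dots,v_k)\text{ full}\\ v_t=v}}\mathbb E\Big[\prod_{b\ne t}h_b^{v_b}\ \Big|\ \xi,\alpha_t,\beta_t\Big].$$
A factor with $b<t$ does not depend on $\beta_t$, and a factor with $b>t$ does not depend on $\alpha_t$. There are at most $q^k$ words, and each product is at most $q^k$. Since $\mathcal K$ is convex and contains $0$, it follows that $T_{v,\xi}\in\mathcal K$. Moreover,
$$U=q^{2k}\sum_v\mathbb E_\xi\,\mathbb E_{\alpha_t,\beta_t}\big[h_t^v\,T_{v,\xi}\big].$$

For each $v$ and $\xi$, apply Lemma 9(ii) to $\zeta_t^v$ and $T_{v,\xi}$ as functions of $(\alpha_t,\beta_t)$. This defines $x_t^v$. We have $\mathbb Ex_t^v\le\mathbb E\zeta_t^v$, and the replacement increases $U$ by at most $q^{2k+1}\epsilon$. After all $k$ steps,
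$$\sum_{(v_1,\dots,v_k)\text{ full}}\mathbb E\prod_t(1-x_t^{v_t})\le\frac14,\qquad\sum_{t,v}\mathbb Ex_t^v\le\frac{q|A|}{M^{k+1}}.\tag{3}$$

Choose $(\alpha,\beta)$ uniformly. Then form sets $W_1,\dots,W_k\subseteq Q$ by placing $v$ in $W_t$ with probability $x_t^v$, independently for all $v$ and $t$. By (3) and Markov's inequality, some outcome has both of these properties:

- Every full word has $v_t\in W_t$ for some $t$.
- $\sum_t|W_t|\le2q|A|/M^{k+1}$.

Let $W$ be the set of vertices that lie in more than $d$ of the sets $W_t$. Suppose that an edge $e$ is disjoint from $W$. Each of its at most $d$ vertices is then absent from at least $d$ of the $2d$ sets. So we can give the vertices $v\in e$ distinct positions $t(v)$ with $v\notin W_{t(v)}$.

Fill the remaining positions with blanks. No rectangle has a blank label, so $\zeta_t^\bot=0$. Hence $x_t^\bot=0$ and $\bot\notin W_t$. We have built a full word that violates the first property.

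Thus $W$ is a vertex cover, and
$$\tau(H)\le|W|\le\frac{2q|A|}{dM^{k+1}}=\frac{8|A|}{P'}.\qquad\blacksquare$$

## 6 Hardness of the soft-capacitated facility location problem

### 6.1 Hardness of the rectangle problems

We start from the reduction of Lund and Yannakakis [17], keeping track of its edge sizes and degrees.

**Lemma 11.** *Given a 3SAT formula of size $s$ and an integer $L\ge2$, one can compute a number $\tau_0$ and sample a $(d,B)$-hypergraph $H$ in time $s^{O(\log L)}2^{O(L)}$, with $d=L^{O(1)}$ and $B=2^{O(L)}$. If the formula is satisfiable, then $\tau(H)\le\tau_0$. Otherwise $\tau(H)>L\tau_0/8$ with probability at least $9/10$.*

**Proof.** See the Appendix. ∎

**Proof of Theorem 3.** Combine Lemma 11 with Theorem 8 or Theorem 10. With probability at least $4/5$, the optimum is at most a known threshold if the formula is satisfiable, and exceeds $L/64$ times that threshold otherwise. We make three choices of $L$.

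If $L$ is a constant, then so are $d$ and $B$, and both reductions take polynomial time. Since $L$ is arbitrary, a constant factor approximation for either problem gives NP $\subseteq$ BPP.

For rectangle hitting, take $L=\lceil\log_2\log_2s\rceil$. Then $k=8dB^2$ and $\log m$ are polylogarithmic in $s$. So the reduction takes time $2^{\operatorname{polylog}s}$, and $\log\log n=O(L)$. For a small enough constant $\delta$, a $\delta\log\log n$-approximation distinguishes the two cases, contrary to (Q).

For rectangle covering, take $L=\lceil\log_2s\rceil$. Then $d$ and $\log q$ are at most $L^{O(1)}$. The reduction again takes time $2^{\operatorname{polylog}s}$, and $\log n\le L^{O(1)}$. For small enough $\delta$, a $(\log n)^\delta$-approximation contradicts (Q). ∎

### 6.2 Capacities as comparisons

Suppose that every facility has an integer vector $p_i\in\mathbb Z^r$ and every city has an integer vector $z_j\in\mathbb Z^r$. Say that $i$ is *adequate* for $j$ if $p_i\ge z_j$ in every coordinate. Put $K=n+1$ and
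$$f_i=1,\qquad u_{i\ell}=K^{2p_{i\ell}+1},\qquad w_{j\ell}=K^{2z_{j\ell}}.\tag{4}$$

If $i$ is adequate for $j$, then $j$ uses at most a $1/K$ fraction of each capacity of $i$. So one copy of $i$ can serve all cities for which it is adequate. An inadequate assignment needs at least $K>|\mathcal F|$ copies.

Below, the entries of $p_i$ and $z_j$ are coordinates of points and of sides of rectangles, up to sign. After replacing these coordinates by their ranks, the numbers in (4) have $O(n\log n)$ bits.

### 6.3 Proof of Theorem 2

*Part (b).* Take a feasible rectangle covering instance. The rectangle $[x_1,x_2]\times[y_1,y_2]$ becomes a facility with vector $(x_2,-x_1,y_2,-y_1)$. The point $(x,y)$ becomes a city with vector $(x,-x,y,-y)$. All connection costs are zero.

A facility is adequate for a city exactly when the rectangle contains the point. With the numbers (4), the two instances therefore have the same optimum, and Theorem 3 applies.

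*Part (a).* Take the instance of Theorem 8, and let $h^*$ be its optimum. The $P$ blocks of level 1 are disjoint and each contains a rectangle, so $h^*\ge P$. We express the vertical intervals by two resources and the horizontal intervals by the metric.

Put $\Gamma=k|E|$. Build a rooted tree whose nodes of level $t$, for $0\le t\le k$, are the strings $(\alpha_{t+1},\dots,\alpha_k)$. The parent of a node is obtained by deleting its first digit. Give the leaves height $0$, and give the nodes of level $t\ge1$ height $\Gamma^{t-k-1}$. The length of a tree edge is the difference of the heights of its ends. A node of level $t\ge1$ is then at distance $\Gamma^{t-k-1}$ from each leaf below it, and at distance at least $\Gamma^{t-k}$ from every other leaf.

A point $\alpha$ with vertical coordinate $y$ becomes a facility at the leaf $\alpha$, with vector $(y,-y)$. The horizontal interval of a rectangle of level $t$ consists of the leaves below a node of level $t$. If its vertical interval is $[y_1,y_2]$, we place $\Gamma^{k-t}$ cities at that node, each with vector $(y_1,-y_2)$. We use the numbers (4). A point lies in a rectangle exactly when its facility is below the node of the rectangle and is adequate for its cities.

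Open a minimum hitting set, and send the cities of each rectangle to a point that hits it. Each of the $k|E|P$ rectangles contributes $1/\Gamma$ to the connection cost. The total cost is at most $h^*+P\le2h^*$.

Conversely, consider any solution. If it makes an inadequate assignment, its cost exceeds $|\mathcal F|\ge h^*$. Otherwise, the cities of any rectangle not hit by the open facilities are all served outside its subtree. Together they pay at least $\Gamma^{k-t}\Gamma^{t-k}=1$. Adding one point for each such rectangle gives a hitting set whose size is at most the cost of the solution.

Thus the optimum lies in $[h^*,2h^*]$. The new instance has size $(km)^{O(k)}$. This is polynomial in $s$ for constant $L$, and is $2^{\operatorname{polylog}s}$ for $L=\lceil\log_2\log_2s\rceil$. The proof of Theorem 3 now applies with the gap halved.

Both parts extend to larger $r$ by repeating a resource. ∎

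## 7 Conclusion

Under (Q), and with numbers given in binary, we have determined up to constant factors the approximability of soft-capacitated facility location with at most three resources. We have done the same for rectangle hitting. For four or more resources, and for rectangle covering, the bounds agree only up to the exponent of $\log n$. It would be interesting to know whether the greedy factor $O(\log n)$ is optimal there.

Our reductions are randomized, and the facility location instances use loads of exponential range. We do not know whether two resources admit a constant factor when all loads and capacities are polynomially bounded integers. Our results also leave the best constant for the unit-load problem of [18] undetermined.

## A Proof of Lemma 11

Apply Theorem A with the least $u\ge1$ such that $2^{-\kappa u}<2/L^2$. Then $u=O(\log L)$, so the degree of the graph and the size of $\Sigma$ are $L^{O(1)}$. Put $\tau_0=|X|+|Y|$, which equals $2|X|$ by regularity.

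Let $\Omega$ be a set of size $\lceil2^L(L\ln(2|\Sigma|)+3)\rceil$. For $b\in\Sigma$, let $C_b$ be independent uniformly random subsets of $\Omega$.

Consider a choice of at most $L$ sets among the $C_b$ and their complements, in which no index $b$ is used both ways. It covers $\Omega$ with probability at most
$$(1-2^{-L})^{|\Omega|}\le e^{-3}(2|\Sigma|)^{-L}.$$
There are at most $(2|\Sigma|)^L$ nonempty choices. So with probability at least $9/10$, none of them covers $\Omega$. In that case call the sets $C_b$ *good*.

The vertices of $H$ are the pairs $(z,a)\in(X\cup Y)\times\Sigma$. For each graph edge $e=(z,z')$ and each $\omega\in\Omega$, include the hyperedge
$$\{(z,a):\omega\notin C_{\pi_e(a)}\}\ \cup\ \{(z',b):\omega\in C_b\}.$$
For every $a$, this hyperedge contains either $(z,a)$ or $(z',\pi_e(a))$. In particular it is nonempty. Delete isolated vertices. Hyperedges have at most $2|\Sigma|$ vertices, and vertex degrees are at most $2^{O(u)}|\Omega|=2^{O(L)}$.

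If the formula is satisfiable, a labeling that satisfies all edges gives a vertex cover of size at most $\tau_0$.

Now suppose that the sets $C_b$ are good and that $H$ has a vertex cover of size at most $L\tau_0/8$. Give each node $z$ the list of labels $a$ for which $(z,a)$ is in the cover. At most $\tau_0/4=|X|/2$ nodes have lists longer than $L/2$. By regularity, they touch at most half of the graph edges.

For any other edge $e=(z,z')$, the two lists give at most $L$ sets that cover $\Omega$. Some index is therefore used both ways. That is, there are labels $a$ in the list of $z$ and $b$ in the list of $z'$ with $\pi_e(a)=b$.

Choose a uniformly random label from each nonempty list. Each such edge is satisfied with probability at least $4/L^2$, so some labeling satisfies at least a $2/L^2$ fraction of all edges. By the choice of $u$, the formula is satisfiable. ∎
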